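# Exponential Convergence of Sinkhorn Without the Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Liu, Peng and Ramaswami [CCLPR22] showed that Sinkhorn with a doubling regularization parameter solves integral optimal transport in a number of steps polynomial in the total mass and in $\log(1/\varepsilon)$. Their iterates need only come within a constant of feasibility, and a maximum flow repairs the last one. We ask whether the iterates themselves can converge exponentially.

They can, for all marginals, at a rate independent of the normalized costs. For the $n\times n$ assignment problem, $2^{O(n)}\log(1/\varepsilon)$ steps suffice. The exponential factor is necessary: on an explicit instance, every nondecreasing schedule needs $2^{\Omega(n)}$ steps to obtain $O(n)$ bits of accuracy. The obstruction requires a proper subset of the supplies to balance a subset of the demands exactly. If there is no such tie, or if small entries are rounded to zero, polynomially many steps suffice. We also reduce the cost of a doubling phase from quadratic to nearly linear in the total mass, for fixed dimension.

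## 1 Introduction

Given a cost matrix $Q\in\mathbb R^{n\times m}$ and positive vectors $r,c$ of equal total mass $N$, the *optimal transport* (OT) problem is
$$
OPT=\min_{X\in U(r,c)}\langle Q,X\rangle,\qquad U(r,c)=\{X\ge 0: X\mathbf 1=r,\ X^\top\mathbf 1=c\}.
$$
The case $r=c=\mathbf 1_n$ is the *assignment problem*. We normalize $\|Q\|_\infty\le1$, assume $2\le m\le n$, and write
$$
\operatorname{err}(X)=\|X\mathbf 1-r\|_1+\|X^\top\mathbf 1-c\|_1 .
$$
A matrix $X\ge0$ is an *$\varepsilon$-solution* if $\operatorname{err}(X)\le\varepsilon$ and $\langle Q,X\rangle\le OPT+\varepsilon$. The rounding of [AWR17] turns it into a feasible plan of cost $OPT+O(\varepsilon)$ in linear time.

Sinkhorn's algorithm [Sin67, Cut13] maintains potentials $\alpha,\beta$ and the matrix
$$
X_{ij}=\exp\big(\eta(\alpha_i+\beta_j-Q_{ij})\big).
$$
A *row step* resets $\alpha$ so that $X\mathbf 1=r$, and a *column step* resets $\beta$ so that $X^\top\mathbf 1=c$. A *scheduled run* is any sequence of such steps with parameters $0<\eta_1\le\eta_2\le\cdots$, beginning with a row step from $\beta=0$. The potentials are kept when $\eta$ changes. The schedule may depend on the instance in any way.

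For integral marginals, [CCLPR22] doubles $\eta$ whenever both marginal errors are at most $1/2$. After $O(N^2\log N\log(N/\varepsilon))$ steps, a maximum flow extracts an $\varepsilon$-optimal plan from $X$. The guarantee on the marginal errors of $X$ itself is still $1/2$, however small $\varepsilon$ is. So the following question remains.

> Is the maximum flow needed, or does some schedule make the Sinkhorn iterates converge exponentially on their own?

### 1.1 Our Results

Call the marginals *separated* if, for all $I\subseteq[n]$ and $J\subseteq[m]$, the difference $r(I)-c(J)$ is either zero or at least $1$ in absolute value. Integral marginals are separated. Arbitrary real marginals become separated after division by the smallest nonzero $|r(I)-c(J)|$. Throughout, $0<\varepsilon\le1/2$.

**Theorem 1.1 (Convergence of the iterates).** *For separated marginals and any cost matrix, a scheduled run that changes $\eta$ only by doubling it reaches an $\varepsilon$-solution in*
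$$
(2N/m)^{O(m)}\log(1/\varepsilon)
$$
*steps. For the assignment problem this is $2^{O(n)}\log(1/\varepsilon)$.*

To our knowledge, this is the first bound for the iterates that is logarithmic in $1/\varepsilon$ and holds for all costs. Its constant is exponentially worse than the one obtained with a maximum flow. No scheduled run avoids this loss.

**Theorem 1.2 (Lower bound).**

1. *For every odd $n\ge11$ there is an $n\times n$ assignment instance on which every scheduled run needs $2^{\Omega(n)}$ steps to reach an $e^{-2n}$-solution.*
2. *For every $\varepsilon$ there is an assignment instance of dimension $O(\log^2(1/\varepsilon))$ on which every scheduled run needs $\Omega(\varepsilon^{-1}\log^{-8}(1/\varepsilon))$ steps to reach an $\varepsilon$-solution.*

Hence the best constant $C_n$ in a bound $C_n\log(1/\varepsilon)$ for the assignment problem is $2^{\Theta(n)}$. The theorem does not cover schedules that decrease $\eta$, or methods that extrapolate the potentials.

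The last result gives two conditions that remove the exponential factor. Call the marginals *nondegenerate* if $r(I)=c(J)$ only when $I,J$ are both empty or both full.

**Theorem 1.3 (Polynomial bounds).** *For separated marginals, run Algorithm 1 with tolerance $1/4$ and no exit test.*

1. *Each doubling phase takes $O(mN\log(2N/m))$ steps.*
2. *If the marginals are nondegenerate, the algorithm returns an $\varepsilon$-solution after $O(mN\log(2N/m)\log(N/\varepsilon))$ steps.*
3. *In general, if the final loop sets entries below $1/(8nm)$ to zero, then that loop takes $O(n^2m^3N\log(1/\varepsilon))$ steps and returns an $\varepsilon$-solution.*

Part 1 improves the $O(N^2\log N)$ phase bound of [CCLPR22] for all parameters. Part 2 shows that the behavior depends sharply on the marginals. With uniform marginals, an $(n+1)\times n$ problem takes $O(n^3\log n\log(n/\varepsilon))$ steps, whereas an $n\times n$ problem can take exponentially many.

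| Result | Number of steps | Setting |
|---|---|---|
| [DGK18] | $\widetilde O(N^2/\varepsilon^2)$ | fixed $\eta$ |
| [CCLPR22] | $O(N^2\log N\log(N/\varepsilon))$ | integral, plus a maximum flow |
| Theorem 1.1 | $(2N/m)^{O(m)}\log(1/\varepsilon)$ | separated |
| Theorem 1.2 | $2^{\Omega(n)}$ at $\varepsilon=e^{-2n}$ | assignment, every scheduled run |
| Theorem 1.3 | $O(mN\log(2N/m)\log(N/\varepsilon))$ | separated and nondegenerate |

**Table 1.** Bounds on the number of scaling steps.

The mechanism behind Theorems 1.1 and 1.2 is as follows. With ties, the plan can split into blocks that exchange almost no mass. Inside a block, entropy can spread the potentials over a range of order $n/\eta$, and this range contracts as $\eta$ grows. The contraction can revive an entry between two blocks that Sinkhorn had already made small. An entry is safe from revival once it falls below $2^{-\Theta(n)}$, and from then on doubling removes it very quickly. But $t$ scaling steps may only bring it down to about $1/t$.

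### 1.2 Related Work

**Regularization scheduling.** Schmitzer [Sch19] bounded the change in the optimal potentials between two values of $\eta$. He deduced a bound for one phase, assuming that the previous phase was solved exactly. Our Lemma 2.3 sharpens his stability estimate and allows an inexact start. He also truncated small entries, in order to make the kernel sparse. Our use of separated marginals comes from the Hall-type argument in [CCLPR22].

Chizat [Chi24] characterized the convergent concave schedules when the scalings, rather than the potentials, are kept. Lipinski and Buze [LB26] keep the potentials. They prove convergence under summability conditions, with rate $O(t^{-1/2})$ for suitable polynomial schedules.

**Matrix scaling.** For a fixed positive matrix, Sinkhorn converges linearly at a rate that depends on the matrix [FL89, Kni08, He26]. In OT this rate can deteriorate as $\eta$ grows. With zero entries the error may decay only like $1/t$; see [Wan26a] for the sharp upper bound and [Wan26b] for the dynamics at large fixed $\eta$. Exponentially large scaling factors are a classical phenomenon [KK96]. Our lower bound uses them to make the $1/t$ decay persist under every schedule. Lemma 2.2 adapts an argument of [DGK18] to a comparison point that is only approximately scaled.

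### 1.3 Notation

Logarithms are natural unless a base is given. We write $X(I,J)=\sum_{i\in I,j\in J}X_{ij}$, use a bar for the complement of a set, and write $X^{\circ2}$ for the entrywise square. For $K\ge0$ with no zero row or column, and $v\in\mathbb R^m$, put
$$
K[v]_{ij}=\frac{r_iK_{ij}e^{v_j}}{\sum_lK_{il}e^{v_l}},\qquad
F_K(v)=\langle c,v\rangle-\sum_ir_i\log\sum_jK_{ij}e^{v_j}.
$$
The function $F_K$ is concave, with gradient $c-b(v)$, where $b(v)=K[v]^\top\mathbf 1$. A *round* is a column step followed by a row step. It maps $v$ to $S(v)=v+\log(c/b(v))$.

Given row values $h_i$ and column values $z_j$, the *level cut* at $\tau$ is
$$
I=\{i:h_i>\tau\},\qquad J=\{j:z_j>\tau\},
$$
and we set $d(\tau)=\min_j|z_j-\tau|$.

If $X$ has row sums $r$ and column sums $b$, then $|b(J)-c(J)|\le\operatorname{err}(X)/2$ for every $J$. For separated marginals, all $r_i,c_j\ge1$, so $n,m\le N$.

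## 2 Convergence of the Iterates under Doubling

In this section the marginals are separated. Define
$$
R=16m\log(20N/m),\qquad \eta^*=2N\varepsilon^{-1}\log(8N^3).
$$
Since $2\le m\le N$, we have $e^R\ge(10N)^{32}$. We use this to absorb polynomial factors.

> **Algorithm 1.** Doubling with tolerance $\delta$.
>
> 1. Set $\eta\leftarrow1$ and $\beta\leftarrow0$.
> 2. *(Phase)* Perform a row step, then perform rounds until $\operatorname{err}(X)\le\delta$.
> 3. If $\eta<\eta^*$, or if $X$ fails the exit test, set $\eta\leftarrow2\eta$ and go to line 2.
> 4. *(Final loop)* Perform rounds until $\operatorname{err}(X)\le\varepsilon/2$, and return $X$.

The exit test is needed only for Theorem 1.1 and is specified in its proof. If a phase ends at $X$, the next one starts at $X^{\circ2}[0]$.

We begin with facts that are standard; see [AWR17, DGK18].

**Lemma 2.1 (Basic properties).** *Let $v_{t+1}=S(v_t)$ and $\Delta_t=\operatorname{err}(K[v_t])$. The map $S$ is nonexpansive in $\ell_\infty$, the sequence $\Delta_t$ is nonincreasing, and for $s<t$,*
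$$
F_K(v_t)-F_K(v_s)\ge (t-s)\Delta_t^2/(2N).\tag{1}
$$
*Moreover, a diagonal scaling $X$ of $e^{-\eta Q}$ with row sums $r$ is an $\varepsilon$-solution if $\eta\ge\eta^*$ and $\operatorname{err}(X)\le\varepsilon/2$.*

*Proof.* The map $S$ preserves the coordinatewise order and commutes with adding constants, so it is nonexpansive. A step that corrects one marginal changes the matrix in $\ell_1$ by exactly that marginal's error. This bounds the error it creates in the other marginal.

A round increases $F_K$ by $\mathrm{KL}(c\|b)+\mathrm{KL}(r\|a)$, where $a$ is the vector of row sums after the column step. Pinsker's inequality gives (1).

Let $b=X^\top\mathbf 1$. Moving mass within the rows of an optimal plan gives $Y\in U(r,b)$ of cost at most $OPT+\operatorname{err}(X)$. The matrix $X$ minimizes the entropically regularized cost on $U(r,b)$, and entropies on this set differ by at most $N\log m$. Thus $\langle Q,X-Y\rangle\le N\log m/\eta\le\varepsilon/2$. ∎

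A phase is short if a nearly exact scaling lies close to its starting point.

**Lemma 2.2 (Iteration count).** *Let $D\ge1$ and $0<\delta\le1$. Suppose that $\|z\|_\infty\le D$ and $|b_j(z)/c_j-1|\le\delta/(72N)$ for all $j$. Starting from $v_0=0$, the error is at most $\delta$ within $36ND/\delta$ rounds, and $\|v_t\|_\infty\le3D$ throughout these rounds.*

*Proof.* We have $\|S(z)-z\|_\infty\le\delta/(36N)$. Nonexpansiveness gives
$$
\|v_t-z\|_\infty\le D+t\delta/(36N)\le2D\qquad\text{for }t\le36ND/\delta.
$$
For $s<t$ in this range, concavity gives $F_K(v_t)-F_K(v_s)\le4D\Delta_s$. By (1),
$$
\Delta_t^2\le 8ND\Delta_s/(t-s).
$$
So, for $x\le 2N$, the error falls from at most $2x$ to at most $x$ within $\lceil16ND/x\rceil\le18ND/x$ rounds. Initially it is at most $2N$. Summing over $x=\delta,2\delta,4\delta,\dots$ proves the claim. ∎

The next lemma supplies such a scaling after a doubling.

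**Lemma 2.3 (Scaling a square).** *Let $X$ be positive with row sums $r$, and let $K=X^{\circ2}$ and $\gamma=1/(288N)$.*

1. *If $\operatorname{err}(X)\le1$, there is $z$ with $\|z\|_\infty\le R$ and $|b_j(z)/c_j-1|\le\gamma$ for all $j$.*
2. *If $\operatorname{err}(X)=0$, there is $z$ with $\|z\|_\infty\le R$ and $K[z]\in U(r,c)$.*

*Proof.* By Sinkhorn's theorem [Sin67], a positive matrix has a unique diagonal scaling in $U(r,c)$, so $F_K$ attains its maximum. In part 2, let $z$ be a maximizer with $z_1=0$.

In part 1, let $z$ maximize $F_K(z)-\gamma\sum_jc_j|z_j|$. Then $|c_j-b_j(z)|\le\gamma c_j$ for all $j$, and
$$
c_j-b_j(z)=\gamma c_j\operatorname{sign}(z_j)\qquad\text{if }z_j\ne0.
$$
The differences $c_j-b_j(z)$ sum to zero, so $\min z\le0\le\max z$. In both parts it therefore suffices to bound $\max z-\min z$.

Put $Y=K[z]$, $p_{ij}=X_{ij}/r_i$ and $h_i=\log\sum_jp_{ij}^2e^{z_j}$. Then $Y_{ij}=r_ip_{ij}^2e^{z_j-h_i}$. Let $(I,J)$ be the level cut at a nonzero $\tau\in(\min z,\max z)$, and set
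$$
\Gamma(\tau)=\Big(\sum_ir_ie^{-|h_i-\tau|/2}\Big)\Big(\sum_je^{-|z_j-\tau|/2}\Big).
$$
From $p_{ij}\le1$ we get $Y_{ij}\le r_ie^{z_j-h_i}$. From $Y_{ij}\le r_i$ we get $X_{ij}\le r_ie^{(h_i-z_j)/2}$. Hence
$$
Y(I,\bar J)\le\Gamma(\tau),\qquad X(\bar I,J)\le\Gamma(\tau).
$$
We claim that
$$
\Gamma(\tau)\ge\gamma\min(|J|,|\bar J|).\tag{2}
$$

If $r(I)<c(J)$, separation gives $X(\bar I,J)\ge c(J)-\frac12-r(I)\ge\frac12$, which suffices. Assume now that $r(I)\ge c(J)$.

In part 1, $Y([n],J)$ equals $c(J)-\gamma c(J)$ for $\tau>0$, and $c(J)-\gamma c(\bar J)$ for $\tau<0$. Since $Y(I,\bar J)\ge r(I)-Y([n],J)$ and all $c_j\ge1$, we obtain (2).

In part 2, if $r(I)>c(J)$ then $Y(I,\bar J)\ge1$. If $r(I)=c(J)$, set
$$
w=X(I,\bar J)=X(\bar I,J)>0,\qquad w'=Y(I,\bar J)=Y(\bar I,J).
$$
On $I\times\bar J$ we have $Y_{ij}\le X_{ij}^2$, so $w'\le w^2$. Cauchy–Schwarz on $\bar I\times J$ gives
$$
w^2\le w'\sum_{i\in\bar I,\,j\in J}r_ie^{h_i-z_j}\le w'\,\Gamma(\tau).
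$$
Thus $\Gamma(\tau)\ge1$, which completes the proof of (2).

It remains to integrate (2). Let
$$
A(\tau)=\sum_ir_ie^{-|h_i-\tau|/2},\qquad B(\tau)=\sum_je^{-|z_j-\tau|/4}.
$$
Then $\int A=4N$, $\int B=8m$, and $\Gamma\le e^{-d/4}AB$. Let $G_1,\dots,G_{m-1}$ be the gaps between the sorted values $z_j$, and write $k'=\min(k,m-k)$. The integral of $e^{d/8}$ over the $k$th gap is $16(e^{G_k/16}-1)$. Therefore
$$
16\sum_k\sqrt{\gamma k'}\,(e^{G_k/16}-1)\le\int\sqrt{AB}\le\sqrt{32mN}.
$$
It follows that $\sum_k\sqrt{k'/m}\,e^{G_k/16}\le6N+m\le7N$. By concavity of the logarithm,
$$
\frac1{16}\sum_kG_k\le(m-1)\log\frac{7N}{m-1}+\frac12\sum_k\log\frac m{k'}\le m\log\frac{7N}m+m\le\frac R{16}.
$$
Here we used $\sum_k\log(m/k')\le2\sum_k\log(m/k)\le2m$. ∎

For the final loop we need linear convergence. View $X$ as a weighted bipartite graph on its support.

**Lemma 2.4 (Duality gap).** *Let $X\ge0$ have row sums $r$ and error $\Delta\le1$. Suppose every nontrivial cut of every connected component has weight at least $\theta$. Then, for all $z$,*
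$$
F_X(z)-F_X(0)\le m\Delta^2/(2\theta).
$$
*In particular, $\lceil4mN/\theta\rceil$ rounds from $X$ halve the error.*

*Proof.* Let $b=X^\top\mathbf 1$. A component $(I,J)$ has $r(I)=b(J)$, so separation forces $r(I)=c(J)$. The function $F_X$ is a sum over components, and we may assume that there is only one.

Put $h_i=\log\sum_j(X_{ij}/r_i)e^{z_j}$ and $\varphi(x)=e^x-1-x$. Since $\sum_jX_{ij}(e^{z_j-h_i}-1)=0$,
$$
F_X(z)-F_X(0)=\langle c-b,z\rangle-\sum_{i,j}X_{ij}\varphi(z_j-h_i).
$$
For the level cut at $\tau\in(\min z,\max z)$, put
$$
y(\tau)=c(J)-b(J),\qquad w(\tau)=X(I,\bar J)+X(\bar I,J).
$$
Using $\varphi(x)\ge\int_0^{|x|}(1-e^{-s})\,ds$ and $|z_j-\tau|\ge d(\tau)$, we obtain
$$
F_X(z)-F_X(0)\le\int_{\min z}^{\max z}\Big(|y(\tau)|-w(\tau)\big(1-e^{-d(\tau)}\big)\Big)d\tau.
$$

We have $w\ge|r(I)-b(J)|$. If $r(I)=c(J)$, this quantity equals $|y|$. Otherwise it is at least $1-|y|\ge|y|$. Thus $w\ge w_0:=\max(\theta,|y|)$.

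On each gap between consecutive values $z_j$, both $y$ and $w_0$ are constant. With $u=|y|/w_0\le1$, each half of the gap contributes at most
$$
w_0\sup_{x\ge0}(ux-x+1-e^{-x})=w_0\big(u+(1-u)\log(1-u)\big)\le w_0u^2\le\frac{\Delta^2}{4\theta}.
$$
There are fewer than $2m$ half-gaps. The last assertion follows from (1). ∎

*Proof of Theorem 1.3.* The exact scaling vector $z$ of $e^{-Q}$ has the form $z_j=\log c_j-\log\sum_iu_ie^{-Q_{ij}}$ with $u>0$. Its range is at most $2+\log N\le R$. Lemma 2.2 therefore applies to the first phase with $D=R$, for any tolerance. By Lemma 2.3(1), it applies to each later phase with $D=R$ and $\delta=1/4$. Every phase takes at most $144NR$ rounds, which proves part 1. There are $O(\log(N/\varepsilon))$ phases.

For nondegenerate marginals, every nontrivial cut during the final loop has weight at least $|r(I)-b(J)|\ge1/2$. By Lemma 2.4, the error halves every $\lceil8mN\rceil$ rounds. Lemma 2.1 completes part 2.

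For part 3, let $\theta=1/(8nm)$. At the start of the final loop and after each of its rounds, delete the entries below $\theta$ and renormalize the rows. Each deletion adds at most $2\theta$ to the error, so the error never exceeds $1/2$. All surviving entries are at least $\theta$. By Lemma 2.4, a stretch of $O(mN\theta^{-1}\log(1/\varepsilon))$ rounds without a deletion ends the loop. There are at most $nm$ deletions, which gives the step bound.

Finally, let $X$ be the matrix before any deletion, and let $X'$ be the output. The reduced costs $Q_{ij}-\alpha_i-\beta_j=-\eta^{-1}\log X_{ij}$ are at least $-\eta^{-1}\log N$ everywhere. They are at most $\eta^{-1}\log(1/\theta)$ on the support of $X'$. So $X'$ costs at most $N\log(N/\theta)/\eta\le\varepsilon/2$ more than any plan with the same marginals. We conclude as in Lemma 2.1. ∎

For Theorem 1.1 we may not delete entries, so doubling must remove them. We compare the iterates with the exact regularized plans.

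**Lemma 2.5 (Entrywise stability).** *If $P\in U(r,c)$ and $X=P[z]$, then $|X_{ij}-P_{ij}|\le\operatorname{err}(X)/2$ for all $i,j$.*

*Proof.* Write $X_{ij}=P_{ij}e^{z_j-h_i}$. At any level cut, $X-P$ is nonnegative on $\bar I\times J$ and nonpositive on $I\times\bar J$. Since the row sums agree, the sum of $|X-P|$ over these two blocks is $X([n],J)-c(J)\le\operatorname{err}(X)/2$. Every entry with $z_j\ne h_i$ crosses some level cut. ∎

From now on, set
$$
\theta=e^{-8R},\qquad\delta=e^{-9R}.
$$
Let $X^k$ be the matrix at the end of the phase with $\eta=2^k$. Let $P^k$ be the scaling of $e^{-2^kQ}$ in $U(r,c)$. Call $(i,j)$ *small in phase $k$* if $P^k_{ij}<\theta$.

**Lemma 2.6 (Small entries stay small).** *Each phase takes $e^{O(R)}$ rounds. If $(i,j)$ is small in phase $k$, then it is small in all later phases, and $X^{k+s}_{ij}\le\exp(-2^s)$ for all $s\ge0$.*

*Proof.* If $X$ has row sums $r$, then $\sum_lX_{il}^2\ge r_i^2/m$. Consequently,
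$$
X^{\circ2}[v]_{ij}\le me^{2\|v\|_\infty}X_{ij}^2.\tag{3}
$$
By Lemma 2.3(2), $P^{k+1}=(P^k)^{\circ2}[w]$ for some $w$ with $\|w\|_\infty\le R$. Since $me^{2R}\theta<1$, inequality (3) shows that small entries remain small.

Define *clusters* as the connected components of the graph of entries that are not small in phase $k$. Write $X^k_{ij}=P^k_{ij}e^{y_j-h_i}$. Lemma 2.5 gives $|y_j-h_i|\le\delta/\theta=e^{-R}$ on every edge of this graph. A simple path has at most $2m$ edges, so $y$ varies by at most $1$ on each cluster. Choose $\kappa\in\mathbb R^m$, constant on each cluster, with $\|y-\kappa\|_\infty\le1/2$. Set
$$
z=w-2(y-\kappa),\qquad Z=(X^k)^{\circ2}[z]=P^{k+1}[2\kappa].
$$
Then $\|z\|_\infty\le R+1$.

In each row, $Z$ and $P^{k+1}$ have the same sum, and they are proportional on that row's cluster. Hence $\|Z-P^{k+1}\|_1$ is at most twice their combined mass between different clusters. Between clusters we have $P^k_{ij}<\theta$ and, by Lemma 2.5, $X^k_{ij}\le2\theta$. Applying (3) to both matrices gives
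$$
\operatorname{err}(Z)\le2nm^2(4e^2+1)e^{2R}\theta^2\le e^{-13R}\le\delta/(72N).
$$

Since all $c_j\ge1$, Lemma 2.2 applies to phase $k+1$ with $D=R+1$. It bounds the length of the phase and shows that $\|v_t\|_\infty\le3R+3$ throughout. The first phase was bounded in the proof of Theorem 1.3. By (3),
$$
e^{7R}X^{k+1}_{ij}\le\big(e^{7R}X^k_{ij}\big)^2.
$$
A small entry has $e^{7R}X^k_{ij}\le2e^{-R}\le e^{-1}$, and iterating proves the last claim. ∎

*Proof of Theorem 1.1.* Put $\sigma=\varepsilon^2/(8N^2)$. The exit test is that every entry of $X$ is either at most $\sigma$ or at least $\theta/2$.

Let $s=\lceil\log_2\log(1/\sigma)\rceil$. The set of small entries grows at most $nm$ times. So, within $(nm+1)s$ phases after $\eta$ reaches $\eta^*$, this set is the same in some phases $k$ and $k+s$. In phase $k+s$, the small entries of $X$ are at most $\sigma$ by Lemma 2.6. The others are at least $\theta/2$ by Lemma 2.5. Thus the test is passed after $e^{O(R)}\log(1/\varepsilon)$ rounds in total.

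Let $E$ be the set of entries that are at least $\theta/2$ when the final loop starts. Measure the scaling vector $v$ from that moment. While $\|v\|_\infty\le1$, entries have changed by a factor of at most $e^2<8$. The entries in $E$ are then at least $\theta/16$, and the others have total mass $\xi\le\varepsilon^2$.

Consider such an iterate $X$, with error $\Delta\in(\varepsilon/2,\delta]$. Then $\xi\le4\Delta^2\le\Delta/2$. For the analysis only, delete the entries outside $E$ and renormalize the rows to obtain $\widetilde X$. Its error is at most $\Delta+2\xi\le2\Delta$. If row $i$ loses mass $\xi_i$, then for every $z$,
$$
\begin{aligned}
F_X(z)-F_X(0)&\le F_{\widetilde X}(z)-F_{\widetilde X}(0)-\sum_ir_i\log(1-\xi_i/r_i)\\
&\le32m\Delta^2/\theta+2\xi\le40m\Delta^2/\theta,
\end{aligned}
$$
where the second line uses Lemma 2.4. By (1), the actual error halves in the next $T=\lceil320mN/\theta\rceil$ rounds.

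A round with error $\Delta_t$ moves $v$ by at most $2\Delta_t$ in $\ell_\infty$. By induction over blocks of $T$ rounds, the total movement stays below $4T\delta\le1$, so the argument applies to every block. The final loop therefore takes $e^{O(R)}\log(1/\varepsilon)$ rounds. Its output is an $\varepsilon$-solution by Lemma 2.1. ∎

## 3 An Exponential Lower Bound for Scheduled Runs

Fix integers $k\ge3$ and $M\ge2$. Every row and column has mass $1$ and a *level* $\ell(\cdot)\in\{1,\dots,k\}$. The numbers of *ordinary* rows and columns are as follows.

| | Level $1$ | Each of levels $2,\dots,k-1$ | Level $k$ |
|---|---|---|---|
| Rows | $2M+1$ | $M$ | $M+1$ |
| Columns | $M+1$ | $M$ | $2M+1$ |

Add one *special* row $i_0$ and one *special* column $j_0$, both at level $k$. The dimension is $n=(k+1)M+3$. With $\omega=n^{-2}$, define
$$
Q_{ij}=\tfrac12|\ell(i)-\ell(j)|+\omega\,\mathbf 1[i\ne i_0,\ j=j_0].
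$$
The hard instance is $Q/k$. We analyze $Q$, which only rescales the schedule.

Put $\phi_i=\alpha_i+\ell(i)/2$ and $\psi_j=\ell(j)/2-\beta_j$. Then
$$
X_{ij}=e^{\eta(\phi_i-\psi_j-C_{ij})},\qquad C_{ij}=(\ell(i)-\ell(j))_++\omega\,\mathbf 1[i\ne i_0,\ j=j_0].
$$
Matching $i_0$ to $j_0$, and the ordinary rows to the ordinary columns in order of level, has $C$-cost zero. This matching is therefore optimal.

By symmetry, ordinary rows at the same level have equal potentials, as do ordinary columns. We index these potentials by level and use the index $0$ for the special pair. Initially $\psi_j=j/2$ for $1\le j\le k$, and $\psi_0=\psi_k$. At parameter $\eta$, write
$$
q=e^{-\eta},\qquad a_i=e^{\eta\phi_i},\qquad u_j=e^{-\eta\psi_j}.
$$
Finally, define
$$
\lambda=\log\frac{2M+2}{M+2}\in[\log\tfrac32,\log2],\qquad T_t=\min(1/\eta_t,\omega).
$$
The sequence $T_t$ is nonincreasing. We first show that the potentials always have slope at least $\lambda T_t$.

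**Lemma 3.1 (Run invariants).** *After step $t$, for $1\le j<k$,*
$$
\psi_k-\omega\le\psi_0\le\psi_k,\qquad \lambda T_t\le\psi_{j+1}-\psi_j\le1,\qquad \lambda T_t\le\phi_{j+1}-\phi_j .
$$

*Proof.* A column step sets
$$
\psi_j=\eta^{-1}\log\sum_ie^{\eta(\phi_i-C_{ij})}.\tag{4}
$$
Comparing columns of $C$ gives the bounds on $\psi_0$ and the upper bound on $\psi_{j+1}-\psi_j$. All the bounds on $\psi$ hold initially. Since $T_t$ is nonincreasing, it remains to show that a step transfers the lower bound $\lambda T_t$ from one side to the other.

A row step sets $a_l=1/V_l$ and a column step sets $u_j=1/W_j$, where
$$
\begin{aligned}
V_l&=M\sum_{j=1}^{k-1}q^{(l-j)_+}u_j+q^{l-1}u_1+\mu u_k,\\
W_j&=M\sum_{l=2}^{k}q^{(l-j)_+}a_l+q^{k-j}(a_k+a_0)+(2M+1)a_1.
\end{aligned}
$$
Here $\mu=2M+1+e^{-\eta\omega}u_0/u_k\le2M+2$.

*Case 1: $q\le1/(2M+2)$.* Put $\rho=e^{-\eta\lambda T_t}\ge(M+2)/(2M+2)$. Shifting the summation index gives, for $l,j<k$,
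$$
\begin{aligned}
V_{l+1}&=M\sum_{j=1}^{k-1}q^{(l-j)_+}u_{j+1}+(M+1)q^{l}u_1+(\mu-M)u_k,\\
W_j&=M\sum_{l=2}^{k}q^{(l-j-1)_+}a_{l-1}+q^{k-j}\big((M+1)a_k+a_0\big)+(M+1)a_1.
\end{aligned}
$$
We have
$$
(M+1)q\le\rho,\qquad \mu-M\le\rho\mu,\qquad M+1\le\rho(2M+1).
$$
In a row step, the hypothesis $u_{j+1}\le\rho u_j$ now gives $V_{l+1}\le\rho V_l$ term by term. In a column step, the hypothesis $a_{l-1}\le\rho a_l$ gives $W_j\le\rho W_{j+1}$ in the same way. These are the required bounds.

*Case 2: $q>1/(2M+2)$.* Then $1+\eta\le n$. Passing from $V_l$ to $V_{l+1}$ multiplies the contribution of the columns at levels at most $l$ by $q$. This contribution is at least $u_l$, and each other column contributes at most $u_l$. Hence
$$
V_{l+1}\le\big(1-(1-q)/n\big)V_l.
$$
Similarly, the rows above level $j$ contribute at least $a_{j+1}$ to $W_{j+1}$, and each other row contributes at most $a_{j+1}$. Hence $W_j\le(1-(1-q)/n)W_{j+1}$. For either kind of step, the new differences are at least
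$$
\frac{1-e^{-\eta}}{n\eta}\ge\frac1{n(1+\eta)}\ge\omega\ge\lambda T_t.\qquad∎
$$

Let $\bar\psi$ be the mean potential of the $n-1$ ordinary columns. Let $H$ be the mean of $\lambda(k-\ell(j))$ over these columns. Then
$$
H\ge\lambda\frac{k(k-1)}{2(k+2)}\ge\frac{\lambda(k-3)}2,\qquad \psi_k-\bar\psi\ge HT_t.\tag{5}
$$
The special column starts above this mean. It takes exponentially long to fall below it.

**Lemma 3.2 (Slow descent).** *Let $\zeta_t=\log(2n(t+1))$. If $\zeta_t\le H$, then after step $t$,*
$$
\psi_0-\bar\psi\ge(H-\zeta_t)T_t.
$$

*Proof.* We use induction on $t$. For $t=1$ we have $\psi_0=\psi_k$, and (5) applies. The right-hand side is nonincreasing in $t$ as long as $\zeta_t\le H$, so row steps preserve the claim. Suppose step $t$ is a column step, and let $s<t$ be the last row step.

If $\eta_t\le1/\omega$, Lemma 3.1 and (5) give $\psi_0-\bar\psi\ge(H-1)\omega$, which suffices.

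Suppose next that $\eta_s\le1/\omega<\eta_t$. A column step at parameter $1/\omega$ directly after step $s$ would give the bound $(H-1)\omega$. As $\eta$ increases from $1/\omega$, the expression (4) is nonincreasing and falls by at most $\omega\log n$. The actual step therefore gives
$$
\psi_0-\bar\psi\ge(H-1-\log n)\omega\ge(H-\zeta_t)T_t.
$$

It remains to treat $\eta:=\eta_s>1/\omega$. Let $X$, $b$ and $\psi$ be the matrix, column sums and column potentials after step $s$. Put
$$
g=\eta(\psi_k-\psi_0),\qquad\zeta=H-\eta(\psi_0-\bar\psi).
$$
By induction $\zeta\le\zeta_s$. By Lemma 3.1 and (5), $g\ge\max(0,\zeta)$. The bound $\psi_{j+1}-\psi_j\le1$ gives $q^{k-j}u_j\le u_k$. Thus
$$
x:=X_{i_0j_0}\ge\frac1{1+ne^{-g}}.
$$

Let $\psi'$ be the column potentials after step $t$. Keeping only the special row in (4) gives $\eta(\psi'_0-\psi_0)\ge\log x$. Since (4) is nonincreasing in its parameter, we also have
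$$
\eta(\psi'_j-\psi_j)\le\log b_j\le b_j-1.
$$
Over the ordinary columns, the right-hand sides sum to $1-b_{j_0}\le1-x\le-\log x$. Therefore $\zeta':=H-\eta(\psi_0'-\bar\psi')$ satisfies
$$
e^{\zeta'}\le e^\zeta(1+ne^{-g})^{n/(n-1)}\le e^\zeta(1+2ne^{-g})\le e^\zeta+2n\le e^{\zeta_t}.
$$
The second inequality uses $(1+y)^{n/(n-1)}\le1+2y$ on $[0,n]$. For $n\ge11$ this holds at both endpoints, and hence on the whole interval by convexity. We conclude that
$$
\psi_0'-\bar\psi'\ge(H-\zeta_t)/\eta\ge(H-\zeta_t)T_t.\qquad∎
$$

When the marginals are nearly correct, the potentials cannot be much steeper than Lemma 3.1 requires. The top level must then be close to the special column.

**Lemma 3.3 (The special row leaks).** *Suppose step $t$ is a row step, $\zeta_t\le H$, and the resulting matrix has error at most $1$. Then $g=\eta_t(\psi_k-\psi_0)$ satisfies*
$$
e^g\le6n(t+1)\,e^{3k/(M-1)}.
$$

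*Proof.* If $\eta_t\le1/\omega$, then $g\le1$. So assume $\eta=\eta_t>1/\omega$, and put $\rho=e^{-\lambda}$. Lemma 3.1 gives $a_l\le\rho a_{l+1}$.

Let $U_j$ be the sum of $u$ over the ordinary columns at levels at least $j$, plus $e^{-\eta\omega}u_0$. Then
$$
a_jU_j\le1,\qquad U_j\ge Mu_j,\qquad U_k\le(2M+2)u_k.
$$
For $j<k$, the levels $1,\dots,j$ contain $M$ more rows than columns. Their rows must send at least $M-1$ units to higher levels. If $n_l$ is the number of rows at level $l$, this gives
$$
M-1\le U_{j+1}\sum_{l\le j}n_la_l\le\frac{U_{j+1}}{U_j}\sum_{l\le j}n_l\rho^{j-l}\le(2M+2)\frac{U_{j+1}}{U_j}.
$$
The last inequality follows by induction on $j$ from $n_1\le2M+2$ and $\rho(2M+2)+M=2M+2$.

Thus $U_j/U_{j+1}\le e^{\lambda+3/(M-1)}$, and
$$
u_j/u_k\le3U_j/U_k\le3\exp\big((k-j)\lambda+3k/(M-1)\big).
$$
Taking logarithms and averaging over the ordinary columns yields
$$
\eta(\psi_k-\bar\psi)\le H+\log3+3k/(M-1).
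$$
Lemma 3.2 gives $\eta(\psi_0-\bar\psi)\ge H-\zeta_t$, and subtracting proves the claim. ∎

*Proof of Theorem 1.2.* Suppose step $t$ produces an $\varepsilon$-solution for $Q/k$. Append a row step with the same parameter. It changes the matrix by at most $\varepsilon$ in $\ell_1$. So step $t+1$ produces a $2\varepsilon$-solution $X$ with exact row sums.

If $b$ is the vector of column sums of $X$, then the $Q$-cost of $X$ exceeds the optimum by
$$
\langle C,X\rangle+\tfrac12\sum_j\ell(j)(b_j-1).
$$
It follows that $\langle C,X\rangle\le4k\varepsilon\le2n\varepsilon$.

With $g$ as in Lemma 3.3, the special row sends at least $e^{-g}/2$ to ordinary columns. The ordinary rows must then send at least $e^{-g}/2-2\varepsilon$ to $j_0$, at $C$-cost $\omega=n^{-2}$ per unit. Hence $e^{-g}\le8n^3\varepsilon$.

Either $\zeta_{t+1}>H$, or Lemma 3.3 applies to step $t+1$. Using (5) in the first case, we obtain
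$$
t+2\ \ge\ \min\left\{\frac{(3/2)^{(k-3)/2}}{2n},\ \frac{e^{-3k/(M-1)}}{48n^4\varepsilon}\right\}.
$$

For part 1, take $M=2$, so that $n=2k+5$, and take $\varepsilon=e^{-2n}\le e^{-4k}$. Both terms are $2^{\Omega(n)}$.

For part 2, take $k=3+\lceil2\log_{3/2}(1/\varepsilon)\rceil$ and $M=k+1$. Then $n=O(\log^2(1/\varepsilon))$, and both terms are $\Omega(1/(n^4\varepsilon))$. ∎
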